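# A Chaining-Free Analysis of High-Dimensional Generalized Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang, Wang and Tang bound the estimation error and the regret of a regularized explore-then-commit algorithm for generalized linear tensor bandits. Their proof rests on a generic chaining theorem for quadratic processes and on Talagrand's majorizing measure theorem. We give a short, self-contained proof that uses neither. Its main step shows that a certain exponential moment $Q(s)$ is bounded in $s$ and satisfies $Q(s)^2\le Q(2s)$, so that $Q(s)\le1$. The proof covers every weakly decomposable norm and every sub-Gaussian design, and it keeps the Gaussian-width sample size with no logarithmic loss. The printed statements need corrections, which we make and justify.

## I. Introduction

In a contextual bandit, an agent repeatedly sees the features of several arms, plays one, and collects a noisy reward. When the features describe interactions among several factors, they form a tensor, which may have far more entries than there are rounds. Learning is then possible only if the unknown parameter has a low-dimensional structure, such as sparsity or low rank.

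Li, Yang, Wang and Tang [1] treat such structures together by penalizing the likelihood with a weakly decomposable norm. Their Theorem 1 bounds the estimation error once the sample size exceeds a squared Gaussian width. Their Theorem 2 turns this into a regret bound. The difficult step is a uniform lower bound on the empirical norm over a cone, which they obtain from two deep results [3], [4].

In this paper, we prove both theorems from first principles. Our contributions are as follows.

- We replace the two deep results by a single doubling inequality (Lemma 1). Its proof uses a translation of the Gaussian density and the inequalities of Jensen and Cauchy–Schwarz. It needs no nets or partitions. It also needs none of the priors, posterior means, mutual information or tensorization used in the recent proofs reviewed in Appendix A.
- Lemma 1 bounds an exponential moment of a possibly nonlinear process. One application therefore gives the lower bound on the empirical norm, with no contraction principle and no separate concentration inequality for suprema.
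- We correct the statements. The empirical-norm bound of [1] holds with its printed constant, once its curvature constant is read as a lower bound. The printed Frobenius and regret bounds are false: each lacks a factor. We supply these factors and show that they are necessary.

## II. Preliminaries and Notations

We identify $\mathbb R^{d_1\times\cdots\times d_N}$ with $\mathbb R^D$, where $D=d_1\cdots d_N$. The entrywise inner product is $\langle\cdot,\cdot\rangle$ and the Frobenius norm is $\|\cdot\|$. The regularizer $R$ is a norm, with dual norm $R^*$ and unit ball $\boldsymbol\Theta$. The vector $g$ is standard Gaussian in $\mathbb R^D$.

**Definition 1 (Weak decomposability).** Let $\mathbb B\subseteq\mathbb A\ne\{0\}$ be subspaces and let $0<c_R\le1$. The norm $R$ is weakly decomposable if
$$R(\mathcal B+\mathcal A)\ge R(\mathcal B)+c_RR(\mathcal A)\qquad(\mathcal B\in\mathbb B,\ \mathcal A\in\mathbb A^\perp).$$
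We put $\alpha=(3+c_R)/(2c_R)$, so that $\alpha\ge2$.

This is the inequality used in the proof in [1]. The definition printed there attaches $c_R$ to the other term. The two agree when $c_R=1$, and Example 2 shows that the printed one does not suffice in general.

**Definition 2 (Compatibility constant).** $\phi=\max\{R^2(u):u\in\mathbb A,\ \|u\|=1\}$.

**Definition 3 (Gaussian width).** For a compact set $\mathbb U$, $w(\mathbb U)=\mathbb E\max_{u\in\mathbb U}\langle g,u\rangle$.

## III. Problem Setting

In round $t\le T$ the agent sees $K$ contexts, chooses one of them, $\mathcal X_t$, and receives
$$y_t=\mu(\langle\mathcal X_t,\Theta^*\rangle)+\varepsilon_t .$$
Here $\mu=b'$, and $b:\mathbb R\to\mathbb R$ is the cumulant function of a nondegenerate exponential family. The only property of the family that we use is that $\mu'$ is continuous and positive. The norm $R$ is weakly decomposable, and $\Theta^*\in\mathbb B$. If $\mathcal X_t^*$ is the best context of round $t$, the regret is
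$$R_T=\sum_{t\le T}\big[\mu(\langle\mathcal X^*_t,\Theta^*\rangle)-\mu(\langle\mathcal X_t,\Theta^*\rangle)\big].$$

**Assumption 1 (Context distribution).** The contexts of each round are independent of the past. There are $k,c_l>0$ such that every context $\mathcal X$ and every unit vector $u$ satisfy
$$\mathbb E\langle\mathcal X,u\rangle^2\ge c_l^2,\qquad \mathbb E\exp\big(\langle\mathcal X,u\rangle^2/(4k^2)\big)\le2 .$$
We put $L=2k/c_l$.

**Assumption 2 (Bounded norm).** $\|\Theta^*\|\le1$, and $\|\mathcal X\|\le1$ for every context.

**Assumption 3 (Inverse link function).** $\mu'\le k_\mu$ on $[-1,1]$.

**Remark 1.** Assumption 1 holds if the covariance is at least $c_l^2I$ and $\mathcal X$ is $k$-sub-Gaussian, whether this is defined by the moment generating function or by the $\psi_2$ norm. The setting of [1] is the case $k=c_l=D^{-1/2}$, where $L=2$.

## IV. Main Results

### A. The Unified Algorithm

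Given $n$ exploration rounds and $\lambda>0$, let $\hat\Theta$ be any minimizer over $\mathbb R^D$ of
$$\frac1n\sum_{t\le n}\big[b(\langle\mathcal X_t,\Theta\rangle)-y_t\langle\mathcal X_t,\Theta\rangle\big]+\lambda R(\Theta).\tag{1}$$

> **Algorithm 1 (G-ELTC [1]).**
> 1. For $n=T_1$ rounds, play an arm chosen uniformly at random.
> 2. Compute $\hat\Theta$ from (1).
> 3. In each later round, play an arm that maximizes $\mu(\langle\mathcal X,\hat\Theta\rangle)$.

The explored contexts $\mathcal X_1,\dots,\mathcal X_n$ are independent and inherit both inequalities of Assumption 1. Write
$$\Delta=\hat\Theta-\Theta^*,\qquad \zeta=\frac1n\sum_{t\le n}\varepsilon_t\mathcal X_t,\qquad \|u\|_n^2=\frac1n\sum_{t\le n}\langle\mathcal X_t,u\rangle^2 .$$
The slope of $\mu$ between the true and the fitted predictor in round $t$ is
$$a_t=\int_0^1\mu'(\langle\mathcal X_t,\Theta^*+\eta\Delta\rangle)\,d\eta .$$
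We call $k_u>0$ a *curvature bound* if $k_u\le a_t$ for all $t\le n$. We also put $\kappa=\min_{|x|\le2}\mu'(x)>0$.

**Theorem 1 (Error for parameter estimation).** Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let
$$n\ge c\,\big(\phi\,w^2(\boldsymbol\Theta)+\log(2/\delta)\big),\qquad c=10^6\alpha^2L^6 .\tag{2}$$
With probability at least $1-\delta$, the following hold for every positive $\lambda\ge\alpha R^*(\zeta)$.

(a) For every curvature bound $k_u$,
$$\max\big\{\|\Delta\|_n^2,\ c_l^2\|\Delta\|^2\big\}\le\frac{36(1+c_R)^2\phi\lambda^2}{(3+c_R)^2c_l^2k_u^2}.\tag{3}$$

(b) The deterministic number $\kappa^2/(2L^2k_\mu)$ is a curvature bound. So is $\kappa$, if the right side of (3) with $k_u=\kappa$ is less than $c_l^2$.

**Remark 2.** The statement relates to [1, Theorem 1] as follows.

- The factor $c_l^2$ on the left of (3) is missing in [1]. Example 1 shows that it is necessary.
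- The symbol $k_u$ is not defined in [1]. The proof there identifies it with $k_\mu$, but uses it as a *lower* bound for $\mu'$ between the true and the fitted predictors. Every such lower bound is a curvature bound. An upper bound cannot serve, since it can be enlarged at will. Part (b) is an addition: it gives a valid $k_u$ without constraining the estimator.
- The norm applied to $\zeta$ is $R^*$, as in the proof and in Theorem 2 of [1].
- The ball $\boldsymbol\Theta$ contains $\pm u/\sqrt\phi$ for any unit $u\in\mathbb A$, so $\phi w^2(\boldsymbol\Theta)\ge2/\pi$. Thus (2) is the condition $n\ge c\phi w^2(\boldsymbol\Theta)$ of [1], with the constant and its dependence on $\delta$ made explicit.

### B. Regret Analysis

**Theorem 2 (Structure independent regret).** Let Assumptions 1–3 hold, and let $n=T_1\le T$ satisfy (2). Put $\gamma=\min\{L\sqrt{\log(2K)},\,1/c_l\}$. With probability at least $1-\delta$, for every positive $\lambda\ge\alpha R^*(\zeta)$ and every curvature bound $k_u$, Algorithm 1 satisfies
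$$\mathbb E(R_T\mid\text{exploration data})\le2k_\mu T_1+12\gamma\,k_\mu T\,\frac{(1+c_R)\sqrt\phi\,\lambda}{(3+c_R)c_lk_u}.$$

**Remark 3.** This is [1, Theorem 2] with the factor $\gamma$, which Example 1 shows to be necessary. When $\lambda$ is of order $T_1^{-1/2}$ and $T_1$ balances the two terms, the regret is multiplied by $\gamma^{2/3}$. For $L=2$ this is $O(\log^{1/3}(2K))$, so the powers of dimension, rank and $T$ are unchanged.

## V. Examples

Both examples use the linear model with Gaussian noise, so $k_u=k_\mu=1$. The contexts are independent and uniform on the unit sphere, so $k=c_l=D^{-1/2}$. We take $\Theta^*=e_1$ and $\mathbb A=\mathbb B=\operatorname{span}(e_1)$.

**Example 1 (The factors $c_l^2$ and $\gamma$).** Let $R=\|\cdot\|_1$, so that $c_R=\phi=1$, and let $\lambda=2/D$. As $n\to\infty$, we have $\zeta\to0$, and the gradient at $0$ of the smooth part of (1) tends to $-e_1/D$. Hence, with probability tending to one, $\lambda\ge\alpha R^*(\zeta)$ and $\hat\Theta=0$.

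In that case $\|\Delta\|^2=1$, while the right side of (3) equals $36/D$. So the printed Frobenius bound fails for $D>36$, and (3) is attained up to the factor $36$.

If ties go to the first arm, each later round has expected regret $m=\mathbb E\max_{i\le K}\langle\mathcal X^{(i)},e_1\rangle$, where the $\mathcal X^{(i)}$ are the contexts of the round. Letting $T\to\infty$ in the printed regret bound would give $\sqrt D\,m\le12$. But as $D\to\infty$, $\sqrt D\,m$ tends to the expected maximum of $K$ independent standard Gaussians, which is of order $\sqrt{\log K}$. As $K\to\infty$ with $D$ fixed, it tends to $1/c_l$. Thus $\gamma$ has the right order in both regimes.

**Example 2 (The position of $c_R$).** The norm
$$R(\theta)=\max\Big\{|\theta_1|,\ \tfrac12|\theta_1|+\sum_{i>1}|\theta_i|\Big\}$$
satisfies the definition printed in [1] with $c_R=1/2$. Here $\phi=1$ and $w^2(\boldsymbol\Theta)=O(\log D)$, so for large $D$ some $n<D$ satisfies (2).

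Almost surely there is a vector $v$ with $v_1<0$ that is orthogonal to $\mathcal X_1,\dots,\mathcal X_n$. After shrinking $v$, we have $R(e_1+v)<1$. Comparing the values of (1) at $\hat\Theta$ and $e_1+v$ gives
$$R(\hat\Theta)\le R(e_1+v)+\frac1{2n\lambda}\sum_{t\le n}\varepsilon_t^2 .$$
Scale the noise to zero, keeping $\lambda=\alpha R^*(\zeta)$. The last term and the right side of (3) both tend to zero. Yet $\hat\Theta$ does not tend to $\Theta^*$, because $R(\Theta^*)=1$.

## VI. Conclusion

The corrected guarantees of G-ELTC follow from first-order optimality and one doubling inequality. That inequality makes no reference to tensors or bandits. It is also a short proof of Talagrand's sub-Gaussian comparison theorem, with a tail bound and explicit constants.

## Appendix A. Related Works

**Regularized estimation.** The cone argument in Appendix C is the standard one [5], in the weakly decomposable form of [2] that [1] also follows. Gaussian-width bounds for general norms, sub-Gaussian designs and generalized linear models appear in [6]. Replacing the square by a Lipschitz truncation, as in Lemma 2, is familiar from restricted strong convexity [5] and from the small-ball method [7], [8]. That method avoids the quadratic-process theorem of [3], but it still calls on Talagrand's theorem [4] to reach the Gaussian width. The Gaussian change of measure (5) is the basic step of PAC-Bayesian arguments such as [9].

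**The comparison theorem.** Up to constants, the statement of Lemma 1 is due to Talagrand [4]. Several simpler proofs have since appeared.

- Van Handel [10] controls the chaining functional by interpolation, comparing penalized optimization problems at geometrically spaced scales.
- Liu [11] reduces the problem by tensorization to the Dudley–Fernique theorem for stationary processes; see also [12].
- Zadik [13] and Pathak and Zhivotovskiy [15] prove the lower half of the majorizing measure theorem through Bayesian estimation, rate–distortion theory and minimax duality. A comparison then requires the chaining upper bound as well.
- Khribch and Chérief-Abdellatif [16] give the most direct proof that we have seen. They bound both sides by an integrated Bayes risk, using posterior means, mutual information, one half of the I-MMSE formula and an optimal transport identity. They obtain the convex order, and their constant $2e$ for expected suprema is better than our $20$.

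The short argument of [17] takes [4] as an input. The paper [16] also mentions a 2026 note of Zhivotovskiy based on projection integrals and testing, which we have not seen.

**What is borrowed in Lemma 1.** The function $F_s$ below is the expectation of the one used by Zadik [13, Proposition 2.3]. Inequality (4) is a one-step form of his area identity, found independently for convex sets by Pathak and Zhivotovskiy [14, Theorem 2.2]. Our contribution is to use $F_s$ as a penalty inside an exponential moment of the sub-Gaussian process itself. This gives $Q(s)^2\le Q(2s)$ and makes the remaining steps of those proofs unnecessary. We have not found this argument in the literature.

## Appendix B. Auxiliary Lemmas

**Lemma 1 (Comparison by doubling).** Let $\mathbb U$ be a compact subset of the unit ball of $\mathbb R^D$ with $0\in\mathbb U$. Let $(Z_u)_{u\in\mathbb U}$ be a process with continuous paths such that $Z_0=0$ and
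$$\mathbb Ee^{s(Z_u-Z_v)}\le e^{s^2\|u-v\|^2/2}\qquad(u,v\in\mathbb U,\ s>0).$$
Then, for all $s>0$,
$$\mathbb E\exp\big(s\max_uZ_u\big)\le\exp\big(20s\,w(\mathbb U)+4s^2\big).$$
Consequently, for $\delta\in(0,1)$, we have $\max_uZ_u\le20w(\mathbb U)+4\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$.

*Proof.* The second claim follows from the first by Markov's inequality with $s=\frac12\sqrt{\log(1/\delta)}$. By continuity and monotone convergence, we may assume that $\mathbb U$ is finite. Take $g$ independent of $Z$, and write $\mathbb E_g$ for the expectation over $g$ alone. With all maxima taken over $\mathbb U$, define
$$
\begin{aligned}
F_s(u)&=\mathbb E_g\max_x\big[\langle g,x\rangle-\tfrac s2\|x-u\|^2\big],\\
M_s(v)&=\max_u\big[Z_u-Z_v-4s\|u-v\|^2-20F_s(u)\big],\\
Q(s)&=\max_v\mathbb Ee^{sM_s(v)} .
\end{aligned}
$$
We have $0\le F_s(u)\le w(\mathbb U)$, where the lower bound comes from $x=u$. Hence $\max_uZ_u\le M_s(0)+4s+20w(\mathbb U)$, and it suffices to prove $Q(s)\le1$.

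Bounding a maximum of exponentials by their sum gives $Q(s)\le|\mathbb U|$ for every $s$. We will show that $Q(s)\le Q(2s)^{1/2}$. Iteration then gives $Q(s)\le|\mathbb U|^{1/2^j}$ for all $j$, so $Q(s)\le1$.

We need two elementary facts. First, let $p_u=p_u(g)$ be the point of $\mathbb U$ nearest to $u+g/(2s)$, with ties broken in a fixed order. Completing the square shows that $p_u$ attains the maximum in $F_{2s}(u)$. Using it as a candidate in $F_s(u)$ gives
$$F_s(u)\ge F_{2s}(u)+\tfrac s2\,\mathbb E_g\|p_u-u\|^2.\tag{4}$$
Second, let $H$ be bounded and measurable, and let $q\in\mathbb R^D$. A translation of the Gaussian density and Jensen's inequality give
$$\mathbb E_ge^{H(g)}=\mathbb E_ge^{H(g+q)-\langle g,q\rangle-\|q\|^2/2}\ge e^{\mathbb E_gH(g+q)-\|q\|^2/2}.\tag{5}$$

Now fix $v\in\mathbb U$, and for $x\in\mathbb U$ put
$$h(x)=M_{2s}(x)+Z_x-Z_v-s\|x-v\|^2 .$$
For each fixed $x$, the Cauchy–Schwarz inequality and the hypothesis give
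$$\mathbb Ee^{sh(x)}\le\big(\mathbb Ee^{2sM_{2s}(x)}\big)^{1/2}\big(\mathbb Ee^{2s(Z_x-Z_v)-2s^2\|x-v\|^2}\big)^{1/2}\le Q(2s)^{1/2}.\tag{6}$$

Take any $u\in\mathbb U$ as a candidate in $M_{2s}(x)$. Since $\|x-v\|^2\le2\|x-u\|^2+2\|u-v\|^2$,
$$h(x)\ge Z_u-Z_v-2s\|u-v\|^2-20\big[F_{2s}(u)+\tfrac s2\|x-u\|^2\big].$$
Set $x=p_u$ and average over $g$. By (4),
$$\mathbb E_gh(p_u)\ge Z_u-Z_v-2s\|u-v\|^2-20F_s(u).$$
With $q=2s(u-v)$ we have $p_v(g+q)=p_u(g)$. So (5), applied to $H(g)=sh(p_v(g))$ with $Z$ fixed, yields
$$\mathbb E_ge^{sh(p_v)}\ge\exp\Big(s\big[Z_u-Z_v-4s\|u-v\|^2-20F_s(u)\big]\Big).$$
The left side does not depend on $u$, so it is at least $e^{sM_s(v)}$. Take the expectation over $Z$. Since $p_v$ is independent of $Z$, inequality (6) gives $\mathbb Ee^{sM_s(v)}\le Q(2s)^{1/2}$. Maximizing over $v$ completes the proof. ∎

**Lemma 2 (Empirical norm).** Under Assumptions 1 and 2 and condition (2), the following hold with probability at least $1-\delta$:
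$$\|u\|_n^2\ge\tfrac12c_l^2\|u\|^2\quad\text{whenever }R(u)\le2\alpha\sqrt\phi\,\|u\|,\tag{7}$$
$$\|\Theta^*\|_n^2\le4k^2.\tag{8}$$

*Proof.* We start with a standard scalar estimate. Suppose $\mathbb Ee^{W^2}\le2$. Then $\mathbb EW^{2m}\le m!$ for $m\ge1$, because $1+W^{2m}/m!\le e^{W^2}$. Let $W'$ be an independent copy of $W$. Jensen's inequality, the symmetry of $W'-W$, the convexity of $\cosh$ and the bound $\binom{2m}m\ge2^m$ give
$$\mathbb Ee^{s(\mathbb EW-W)}\le\mathbb E\cosh\big(s(W'-W)\big)\le\mathbb E\cosh(2sW)\le\sum_{m\ge0}\frac{(4s^2)^m\,m!}{(2m)!}\le e^{2s^2}.\tag{9}$$

Let $\xi_t(u)=\langle\mathcal X_t,u\rangle/(2k)$ and $f(x)=\min\{x^2,4L^2\}$. For a unit vector $u$, Assumption 1 gives $L^{-2}\le\mathbb E\xi_t(u)^2\le1$ and $\mathbb E\xi_t(u)^4\le2$. In particular, $L\ge1$. Since $f(x)\ge x^2-x^4/(16L^2)$,
$$\mathbb Ef(\xi_t(u))\ge\frac7{8L^2}\qquad(\|u\|=1).\tag{10}$$

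On the set $\mathbb U=\{u:\|u\|\le1,\ R(u)\le2\alpha\sqrt\phi\}$, define
$$Z_u=\frac1{8L\sqrt n}\sum_{t\le n}\big[\mathbb Ef(\xi_t(u))-f(\xi_t(u))\big].$$
The function $f$ is $4L$-Lipschitz. For $u\ne v$, the independent variables
$$W_t=\frac{f(\xi_t(u))-f(\xi_t(v))}{4L\|u-v\|}$$
therefore satisfy $\mathbb Ee^{W_t^2}\le2$. Since $Z_u-Z_v=\frac{\|u-v\|}{2\sqrt n}\sum_t(\mathbb EW_t-W_t)$, inequality (9) verifies the hypothesis of Lemma 1. Also $w(\mathbb U)\le2\alpha\sqrt\phi\,w(\boldsymbol\Theta)$. So, with probability at least $1-\delta/2$,
$$\max_{u\in\mathbb U}Z_u\le40\alpha\sqrt\phi\,w(\boldsymbol\Theta)+4\sqrt{\log(2/\delta)}\le\frac{3\sqrt n}{64L^3}.$$
The last step uses Cauchy–Schwarz, (2) and $(40^2+4^2)(64/3)^2<10^6$. On this event, (10) shows that every unit $u\in\mathbb U$ satisfies
$$\frac{\|u\|_n^2}{4k^2}\ge\frac1n\sum_{t\le n}f(\xi_t(u))\ge\frac7{8L^2}-\frac3{8L^2}=\frac1{2L^2}.$$
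This gives (7) by homogeneity.

Finally, Markov's inequality gives $\mathbb P\big(\sum_t\xi_t(\Theta^*)^2>n\big)\le(2/e)^n\le\delta/2$. A union bound gives (7) and (8) together. ∎

## Appendix C. Proof of Theorem 1

We work on the event of Lemma 2, where the argument is deterministic. Write $z_t=\langle\mathcal X_t,\Theta^*\rangle$, $\hat z_t=\langle\mathcal X_t,\hat\Theta\rangle$ and $\rho=\|\Delta\|$.

The smooth part of (1) is convex and has gradient $-\zeta$ at $\Theta^*$. Since $R^*(\zeta)\le\lambda/2$, the objective is at least a constant plus $\lambda R(\Theta)/2$, so a minimizer exists. We have $\mu(\hat z_t)-\mu(z_t)=a_t(\hat z_t-z_t)$. First-order optimality therefore says that, for all $\Theta$,
$$\frac1n\sum_{t\le n}a_t(\hat z_t-z_t)\langle\mathcal X_t,\hat\Theta-\Theta\rangle\le\langle\zeta,\hat\Theta-\Theta\rangle+\lambda\big[R(\Theta)-R(\hat\Theta)\big].\tag{11}$$
Let $S=\frac1n\sum_ta_t(\hat z_t-z_t)^2$, which is nonnegative.

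**Part (a).** Split $\Delta=\Delta_1+\Delta_2$ with $\Delta_1\in\mathbb A$ and $\Delta_2\in\mathbb A^\perp$. Definition 1 and the triangle inequality give
$$R(\hat\Theta)\ge R(\Theta^*)+c_RR(\Delta_2)-R(\Delta_1).$$
Taking $\Theta=\Theta^*$ in (11), we obtain
$$
\begin{aligned}
0\le S&\le\frac\lambda\alpha\big[R(\Delta_1)+R(\Delta_2)\big]+\lambda\big[R(\Delta_1)-c_RR(\Delta_2)\big]\\
&=\lambda\,\frac{1+c_R}{3+c_R}\big[3R(\Delta_1)-c_RR(\Delta_2)\big].
\end{aligned}
$$
Since $R(\Delta_1)\le\sqrt\phi\,\rho$, it follows that
$$R(\Delta)\le\Big(1+\frac3{c_R}\Big)R(\Delta_1)\le2\alpha\sqrt\phi\,\rho,\qquad S\le\beta\rho,\quad\text{where }\beta=\frac{3(1+c_R)\sqrt\phi\,\lambda}{3+c_R}.$$
So (7) applies to $\Delta$, and
$$c_l^2\rho^2\le2\|\Delta\|_n^2\le\frac{2S}{k_u}\le\frac{2\beta\rho}{k_u}.\tag{12}$$
Comparing the two ends gives $\rho\le2\beta/(c_l^2k_u)$. Every term of (12) is therefore at most $4\beta^2/(c_l^2k_u^2)$, which is the right side of (3).

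**Part (b).** Assumption 2 gives $|z_t|\le1$ and $|\hat z_t-z_t|\le\rho$. The integrand defining $a_t$ is thus at least $\kappa$ for $\eta\le1/\max\{1,\rho\}$. Hence $\kappa/\max\{1,\rho\}$ is a curvature bound. If $\rho\le1$, both claims follow, because $\kappa\le k_\mu$ and $L\ge1$.

Suppose that $\rho>1$. Taking $\Theta=0$ in (11) gives $\sum_ta_t(\hat z_t-z_t)\hat z_t\le0$. Using the identity $(\hat z-z)^2=2(\hat z-z)\hat z+z^2-\hat z^2$ and then (8), we get
$$S\le\frac1n\sum_{t\le n}a_t(z_t^2-\hat z_t^2)\le k_\mu\|\Theta^*\|_n^2\le4k^2k_\mu .$$
The middle step holds because a summand is positive only if $|\hat z_t|<|z_t|\le1$, and then $a_t\le k_\mu$.

Now (12) with $k_u=\kappa/\rho$ gives $c_l^2\rho^2\le8k^2k_\mu\rho/\kappa$, that is, $\rho\le2L^2k_\mu/\kappa$. So $a_t\ge\kappa/\rho\ge\kappa^2/(2L^2k_\mu)$, which is the first claim.

Under the condition of the second claim, (3) with $k_u=\kappa/\rho$ would give $c_l^2\rho^2<c_l^2\rho^2$. So the case $\rho>1$ cannot occur under that condition. ∎

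## Appendix D. Proof of Theorem 2

Condition on exploration data for which the conclusions of Theorem 1 hold. By Assumptions 2 and 3, each exploration round has regret at most $2k_\mu$.

Consider a later round, with contexts $\mathcal X^{(1)},\dots,\mathcal X^{(K)}$. Since $\mu$ is strictly increasing, the greedy choice satisfies $\langle\mathcal X_t-\mathcal X_t^*,\hat\Theta\rangle\ge0$. The regret of the round is therefore at most
$$k_\mu\langle\mathcal X_t^*-\mathcal X_t,\Theta^*\rangle\le k_\mu\langle\mathcal X_t-\mathcal X_t^*,\Delta\rangle\le2k_\mu\max_i|\langle\mathcal X^{(i)},\Delta\rangle| .$$
If $\Delta=0$, this vanishes. Otherwise let $V=\max_i|\langle\mathcal X^{(i)},\Delta\rangle|/\|\Delta\|$, so that $V\le1$. The new contexts are independent of the exploration data, so Jensen's inequality and Assumption 1 give
$$\exp\big((\mathbb EV)^2/(4k^2)\big)\le\mathbb E\exp\big(V^2/(4k^2)\big)\le2K .$$
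Hence $\mathbb EV\le\min\{2k\sqrt{\log(2K)},\,1\}=\gamma c_l$. By (3), the expected regret of the round is at most
$$2k_\mu\gamma\,c_l\|\Delta\|\le12\gamma\,k_\mu\frac{(1+c_R)\sqrt\phi\,\lambda}{(3+c_R)c_lk_u}.$$
Summing over the rounds proves the theorem. ∎
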